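# Nearly Tight Worst-Case Bounds on the Size of Periodic Tube MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube model predictive control (MPC) for periodic operation optimizes an artificial tube with one block of constraints for each of its $T$ phases. This paper determines how far this number can be reduced in the worst case, up to an arbitrarily small loss in the exponent. We consider polytopic linear difference inclusions with polyhedral constraints and linear stage costs with sinusoidal prices. We allow an error $\varepsilon\in[0,1]$ relative to the largest stage cost and set $R=\min\{T,\varepsilon^{-1/2}\}$. For every plant, $2\pi R$ blocks suffice, and the resulting tubes satisfy all constraints exactly. Conversely, for every $\eta>0$ and all large $R$, there is a stable linear plant of size polylogarithmic in $R$ on which attaining this accuracy for all prices requires size $R^{1-\eta}$. This holds for every linear or second-order cone program whose constraints are independent of the prices and whose objective is linear in them, with any number of auxiliary variables. In particular, for exact formulations of this kind, linear growth in the period is nearly optimal.

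## 1 Introduction

Periodic prices and demands often make periodic operation the cheapest way to run a constrained process. Single-layer MPC schemes address this by optimizing an artificial periodic trajectory together with the predicted one [2], [3]. Their constraints do not involve the economic criterion, so the criterion can change online without loss of feasibility. Badalamenti et al. [1] extend this design to uncertain systems using configuration-constrained tube MPC (CCTMPC) [4]. The artificial trajectory then becomes a periodic forward invariant tube (PFIT).

The resulting problem contains one copy of the one-step tube constraints per phase, which is expensive for long periods. Reduced parameterizations of the artificial tube are proposed in [1] as a direction for future work. For nominal tracking, harmonic MPC [5], [6] removes the dependence on the period by using a single sinusoid as the artificial reference. To our knowledge, the size required for a prescribed economic accuracy has not been determined, even without uncertainty.

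Counting the degrees of freedom of the tube does not settle this question. Under a sinusoidal price, the cost depends on the tube only through its mean and first harmonic, so an optimizer need not store the tube. Auxiliary variables can also give exponential savings: a disk can be approximated to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ inequalities, although a polygon needs order $\varepsilon^{-1/2}$ sides [7].

Lower bounds that allow auxiliary variables come from the theory of extended formulations [8]–[11]; see [13] for recent progress. In particular, there are polytopes with at most $R$ vertices, of dimension $R^{o(1)}$, whose exact formulations need $R^{1-o(1)}$ inequalities [12]. These results concern polytopes constructed for the purpose or arising in combinatorial optimization. In our setting the plant is small, convex and time invariant, and only one sinusoid distinguishes the phases.

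#### Contribution

We prove nearly matching upper and lower bounds for the periodic problem of [1].

- Theorem 1 replaces the $T$ blocks by $2K+1$ blocks, with exact robust feasibility. For convex costs that vary smoothly with the phase, the loss is $O(K^{-2})$, with a constant that depends only on this variation. Corollary 2 gives a corresponding MPC scheme.
- Theorem 2 is the main result. For formulations with price-independent constraints and an objective linear in the prices, the worst-case size is at least $\min\{T,\varepsilon^{-1/2}\}^{1-\eta}$ once this minimum is large. Corollary 3 extends the bound from linear inequalities to second-order cone constraints.

The upper bound uses the classical Fejér–Korovkin kernel [14], [15]. The lower bound uses a digit encoding in the spirit of Matsui [16] and the slack function of [9]. Its counting step adapts the hyperplane separation bound [17] and the rectangle decompositions of [11], [18]. The new step is to make the phase of one sinusoid select a digit string, at an accuracy that nearly matches the upper bound.

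Section 2 states the problem, Section 3 develops the reduced scheme, Section 4 constructs the worst-case example, and Section 5 concludes.

#### Notation

We write $\omega=2\pi/T$ with $T\ge3$, $\mathrm i$ for the imaginary unit, and $\mathbf 1$ for a vector of ones. For $2\pi$-periodic functions, $(g*h)(\theta)=\frac1{2\pi}\int_0^{2\pi}g(\theta-s)h(s)\,ds$. The nonnegative rank $\mathrm{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it.

## 2 Problem Formulation

### 2.1 Uncertain System Model and Tubes

As in [1], the plant is
$$x^+=Ax+Bu+w,\qquad (A,B)\in\operatorname{convh}\{(A_i,B_i)\}_{i=1}^m,\quad w\in\mathcal W,$$
with $\mathcal W$ compact and convex. The constraint sets $\mathcal X$ and $\mathcal U$ are polytopes. A configuration triple $(F,E,V)$ defines polytopes
$$X(y)=\{x\mid Fx\le y\}=\operatorname{convh}\{V_jy\}_{j=1}^{\mathsf v}\qquad\text{for }Ey\le0.$$
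With stacked vertex inputs $u=(u_1,\dots,u_{\mathsf v})$ and $d_k=\max_{w\in\mathcal W}F_kw$, let
$$\mathcal Q=\{(y,u)\mid Ey\le0,\ V_jy\in\mathcal X,\ u_j\in\mathcal U\ \ \forall j\},$$
$$\mathbb S=\{(y,u,y^+)\mid (y,u)\in\mathcal Q,\ F(A_iV_jy+B_iu_j)+d\le y^+\ \ \forall i,j\}.$$
If $(y,u,y^+)\in\mathbb S$, interpolating the vertex inputs robustly steers every $x\in X(y)$ into $X(y^+)$ [4, Cor. 4]. We call one copy of $\mathbb S$ a *block* and denote its number of inequalities by $\mathsf s$. Throughout, $\mathcal Q$ is bounded and the standing assumption of [1] holds.

**Assumption 1.** There are $\gamma\in[0,1)$, $\bar q=(\bar y,\bar u)\in\mathcal Q$ with $\bar y>0$, and $\bar d>d$ such that $F(A_iV_j\bar y+B_i\bar u_j)+\bar d\le\gamma\bar y$ for all $i,j$.

### 2.2 Optimal PFITs and Tariffs

We identify a PFIT with a $T$-periodic sequence $\mathbf q=(q_t)_{t\in\mathbb Z}$, $q_t=(z_t,v_t)$, such that $(q_t,z_{t+1})\in\mathbb S$ for all $t$. For finite convex stage costs $\ell_t=\ell_{t+T}$, the periodic problem of [1], divided by $T$, is
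$$J^\circ=\min_{\mathbf q\ \mathrm{PFIT}}J(\mathbf q),\qquad J(\mathbf q)=\frac1T\sum_{t=0}^{T-1}\ell_t(q_t).\tag{1}$$

A *tariff* is a pair $c=(c_0,c_1)$ of a real and a complex vector. Its stage cost and magnitude are
$$\ell_t(q)=c_0^\top q+\operatorname{Re}(e^{\mathrm i\omega t}c_1^\top q),\qquad \|c\|=\max_{q\in\mathcal Q}\big(|c_0^\top q|+|c_1^\top q|\big).$$
We write $J^\circ(c)$ for its optimal value. Under a tariff, $J(\mathbf q)=\langle c,\mathsf m(\mathbf q)\rangle$, where
$$\mathsf m(\mathbf q)=\frac1T\sum_{t=0}^{T-1}(q_t,e^{\mathrm i\omega t}q_t),\qquad \langle c,\mathsf m\rangle=c_0^\top \mathsf m_0+\operatorname{Re}(c_1^\top \mathsf m_1).$$

**Definition 1.** An *$\varepsilon$-formulation* of size $r$ consists of a polyhedron $\mathcal P$, described by $r$ inequalities and any number of equations and variables, and an affine map $G$, such that
$$\Big|\min_{\xi\in\mathcal P}\langle c,G\xi\rangle-J^\circ(c)\Big|\le\varepsilon\|c\|\qquad\text{for every tariff }c.$$

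The pair $(\mathcal P,G)$ may depend arbitrarily on the plant, $T$ and $\varepsilon$, and its points need not represent tubes. Problem (1) is a $0$-formulation of size $T\mathsf s$.

**Remark 1.** Definition 1 also covers quadratic programs (QPs) with a tariff-independent Hessian. Suppose that the objective contains an additional fixed term that is finite and bounded below, or that a fixed strictly convex term is added to $\ell_t$. Replace $c$ by $\lambda c$, divide by $\lambda$, and let $\lambda\to\infty$. These terms disappear, and an $\varepsilon$-formulation of the same size remains. A single-layer MPC problem, with its tracking cost as the fixed term, is covered by freezing the phase and treating the measured state as a variable.

**Problem Statement.** Determine the worst-case size of the smallest $\varepsilon$-formulation in terms of $R=\min\{T,\varepsilon^{-1/2}\}$, where $R=T$ if $\varepsilon=0$.

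## 3 Reduced CCTMPC for periodic operation

### 3.1 Design of the reduced tube

Fix $K\ge1$ and let $\beta_j=\sin\frac{(j+1)\pi}{K+2}$. The Fejér–Korovkin kernel
$$\Phi(\theta)=\Big|\sum_{j=0}^K\beta_je^{\mathrm ij\theta}\Big|^2\Big/\sum_{j=0}^K\beta_j^2$$
is even and nonnegative, with degree $K$ and mean one. Its first Fourier coefficient is $\cos\frac\pi{K+2}$, because $\beta_{j-1}+\beta_{j+1}=2\beta_j\cos\frac\pi{K+2}$ and $\beta_{-1}=\beta_{K+1}=0$.

The decision variable is a real vector-valued trigonometric polynomial $p=(\zeta,\upsilon)$ of degree at most $K$. With $L=2K+1$ and $\theta_s=2\pi s/L$, we impose
$$\big(p(\theta_s),\,\zeta(\theta_s+\omega)\big)\in\mathbb S,\qquad s=0,\dots,L-1,\tag{2}$$
and define the tube by
$$q_t(p)=(\Phi*p)(\omega t).\tag{3}$$
Let $J_K$ be the minimum of $J(\mathbf q(p))$ subject to (2).

**Assumption 2.** There is $H\ge0$ such that, for all $t,s\in\mathbb Z$ and $q\in\mathcal Q$,
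$$\ell_{t+s}(q)+\ell_{t-s}(q)-2\ell_t(q)\le2H(1-\cos\omega s).$$

A tariff satisfies Assumption 2 with $H=\max_{\mathcal Q}|c_1^\top q|\le\|c\|$. More generally, suppose $\ell_t(q)=\ell(\omega t,q)$, where $\ell$ is $2\pi$-periodic and $C^2$ in the phase, with $\partial_\theta^2\ell\le H'$. Then one can take $H=\pi^2H'/4$, since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[-\pi,\pi]$.

**Theorem 1.** *Let $T\ge K+2$. Then:*

1. *Every $p$ satisfying (2) defines a PFIT through (3).*
2. *Under Assumption 2, $\ 0\le J_K-J^\circ\le H\sin^2\frac\pi{K+2}$.*

*Proof.* The $L$-point equispaced rule integrates trigonometric polynomials of degree at most $2K$ exactly. Hence
$$(q_t,z_{t+1})=\frac1L\sum_{s=0}^{L-1}\Phi(\omega t-\theta_s)\,\big(p(\theta_s),\zeta(\theta_s+\omega)\big).$$
The weights are nonnegative and sum to one, so Statement 1 follows from convexity of $\mathbb S$.

For Statement 2, let $\mathbf q^\circ$ solve (1) and set $p(\theta)=\frac1T\sum_t\Phi(\theta-\omega t)q^\circ_t$. For every $\theta$,
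$$\big(p(\theta),\zeta(\theta+\omega)\big)=\frac1T\sum_{t=0}^{T-1}\Phi(\theta-\omega t)\,(q_t^\circ,z_{t+1}^\circ).$$
This is a convex combination of points of $\mathbb S$, so (2) holds. The resulting tube is $q_t=\sum_{s=0}^{T-1}\mu_sq^\circ_{t-s}$, with $\mu_s=(\Phi*\Phi)(\omega s)/T$. These weights are nonnegative and symmetric modulo $T$. Since $T>K+1$, they satisfy $\sum_s\mu_s=1$ and $\sum_s\mu_s\cos\omega s=\cos^2\frac\pi{K+2}$. Convexity and Assumption 2 give
$$J(\mathbf q)\le\sum_s\frac{\mu_s}{T}\sum_t\frac{\ell_{t+s}(q_t^\circ)+\ell_{t-s}(q_t^\circ)}2\le J^\circ+H\sum_s\mu_s(1-\cos\omega s),$$
and the last sum equals $\sin^2\frac\pi{K+2}$. ∎

**Corollary 1.** *For every plant and $\varepsilon\in[0,1]$, there is an $\varepsilon$-formulation of size at most $2\pi R\,\mathsf s$ whose points all define PFITs.*

*Proof.* If $T\le2\pi R$, use (1). Otherwise $R=\varepsilon^{-1/2}$. Take $K=\lceil\pi R\rceil-2$ in Theorem 1. Then $K+2\le T$, $2K+1\le2\pi R$ and $\sin^2\frac\pi{K+2}\le\varepsilon$. ∎

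### 3.2 Closed-loop control law

The terminal constraints of [1] also run over all $T$ phases, so they must be replaced as well. Suppose that $\mathcal X$, $\mathcal U$ and $\mathcal W$ contain the origin. By Assumption 1, there is $\kappa\in(0,1)$ with $(\kappa\bar q,\kappa\bar y)\in\mathbb S$. Fix a back-off $\vartheta\in(0,1)$ and use the artificial PFIT
$$\tilde q_t=(\tilde z_t,\tilde v_t)=(1-\vartheta)q_t(p)+\vartheta\kappa\bar q.$$
For $0\le\alpha\le\bar\alpha:=\vartheta(1-\kappa)$, we have
$$(\tilde q_t+\alpha\bar q,\ \tilde z_{t+1}+\gamma\alpha\bar y)\in\mathbb S.\tag{4}$$
Indeed, $\tilde q_t+\alpha\bar q$ is a convex combination of $q_t(p)$, $\bar q$ and $0$. The dynamic inequalities follow by adding $\alpha F(A_iV_j\bar y+B_i\bar u_j)\le\alpha\gamma\bar y$, which holds since $d\ge0$.

Given $Q\succ0$ and a horizon $N\ge1$, at time $t$ we solve
$$\begin{aligned}\mathcal O_t=\min_{\mathbf y,\mathbf u,p,\alpha}\ &J(\tilde{\mathbf q})+\sum_{k=0}^{N-1}\|(y_k,u_k)-\tilde q_{t+k}\|_Q^2+\frac{\alpha^2\|\bar q\|_Q^2}{1-\gamma^2}\\ \text{s.t. }&(2),\quad Fx_t\le y_0,\quad (y_k,u_k,y_{k+1})\in\mathbb S\ \ (0\le k<N),\\&y_N=\tilde z_{t+N}+\alpha\bar y,\quad 0\le\alpha\le\bar\alpha.\end{aligned}\tag{5}$$
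The applied input interpolates the optimal vertex inputs $u_0^\star$ at $x_t$.

**Corollary 2.** *Let $T\ge K+2$, let $\mathcal X,\mathcal U,\mathcal W$ contain the origin, and let (5) be feasible at $t=0$. Then:*

1. *Problem (5) remains feasible and the constraints hold robustly, under arbitrary changes of the cost.*
2. *If $J$ is fixed, strictly convex and satisfies Assumption 2, then $(y_0^\star,u_0^\star)-\hat q_t\to0$ for a PFIT $\hat{\mathbf q}$ with*
$$J(\hat{\mathbf q})-J^\circ\le H\sin^2\tfrac\pi{K+2}+\vartheta\big(J(\kappa\bar q)-J^\circ\big).$$

*Proof.* We use the usual artificial-reference argument [1], [2]. Keep $p$, shift the predicted tube, append $\tilde q_{t+N}+\alpha\bar q$, and replace $\alpha$ by $\gamma\alpha$. By (4), this candidate is feasible at time $t+1$, which proves Statement 1.

For a fixed cost, the candidate gives $\mathcal O_{t+1}\le\mathcal O_t-\|e_t\|_Q^2$, where $e_t=(y_0^\star,u_0^\star)-\tilde q_t^\star$. Hence $e_t\to0$. Let $\hat{\mathbf q}$ minimize $J$ over the artificial PFITs. Its cost bound follows from convexity and Theorem 1.

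For $\lambda\in(0,1)$, consider at time $t$ the candidate
$$\tilde{\mathbf q}'=(1-\lambda)\tilde{\mathbf q}^\star+\lambda\hat{\mathbf q},\qquad (y_k,u_k)=\tilde q'_{t+k}+\gamma^k\alpha_0\bar q,\qquad \alpha=\gamma^N\alpha_0,$$
with $\alpha_0=C_1(\lambda+\|e_t\|_Q)$. Since $\mathcal Q$ is bounded and $\bar y>0$, a fixed $C_1$ ensures $y_0\ge y_0^\star$. By (4), the candidate is feasible for small $\lambda$ and large $t$. Therefore, for a fixed $C_2$,
$$\mathcal O_t\le(1-\lambda)\mathcal O_t+\lambda J(\hat{\mathbf q})+C_2(\lambda+\|e_t\|_Q)^2.$$
Letting $t\to\infty$ and then $\lambda\to0$ gives $\mathcal O_t\to J(\hat{\mathbf q})$. Since $J(\hat{\mathbf q})\le J(\tilde{\mathbf q}^\star)\le\mathcal O_t$, compactness and strict convexity yield $\tilde{\mathbf q}^\star\to\hat{\mathbf q}$. ∎

### 3.3 Computational aspects

Problem (5) has $N+2K+1$ blocks, the initial constraint and two scalar bounds. It is a QP for tariffs and quadratic costs. For example, $K=30$ gives $J_K-J^\circ<0.01H$ with 61 periodic blocks, whereas an annual period sampled hourly requires 8760 in (1). The feasible region of (5) can be smaller than that of [1].

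## 4 A Worst-Case Example

The plant below is a bank of first-order lags. Its inputs describe strings of digits through their pairwise marginals. Such marginals need not come from any distribution of strings, but a sinusoidal price will penalize every input that is not concentrated on one string.

### 4.1 Plant and tariffs

Fix integers $n,b\ge2$, and let $\mathcal D=\{0,\dots,b-1\}$ and $\nu=\binom n2b^2$. An input $u\in\mathbb R^\nu$ is a family $(u_{ij})_{1\le i<j\le n}$ of measures on $\mathcal D^2$. Let $\mathcal U$ consist of the nonnegative families with a common mass at most one, in which all measures involving digit $i$ have the same marginal for that digit. Each string $a\in\mathcal D^n$ defines an input $\delta_a\in\mathcal U$, with unit masses at $(a_i,a_j)$.

The plant is
$$x^+=\varrho x+u,\qquad\varrho=1-1/T,\qquad \mathcal X=[-2,2]^\nu,\qquad\mathcal W=\{0\}.\tag{6}$$
We use the simplex template $Fx=(-x,\mathbf 1^\top x)$ with $Ez=-\mathbf 1^\top z$. The vertices of $X(z)$ are $\underline x(z)=-(z_1,\dots,z_\nu)$ and its translates by $\mathbf 1^\top z$ along the coordinate axes. Thus $\mathcal Q$ is bounded and $\mathsf s=O(\nu^2)$. Assumption 1 holds with $\bar y=\mathbf 1/(\nu+1)$, $\bar u=0$, $\gamma=1-\frac1{2T}$ and $\bar d=\bar y/(2T)$.

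For a tuple $f=(f_1,\dots,f_n)$ of functions $f_i:\mathcal D\to\{0,1\}$, define
$$Y_f(a)=\sum_{i=1}^nf_i(a_i),\qquad \tau(a)=\sum_{i=1}^n(4b)^{-i}a_i\in[0,\tfrac14],\qquad\Lambda=4n(4b)^{2n},$$
$$h_\theta=\Big(\sin\frac\theta2-\tau\cos\frac\theta2\Big)^2=\frac{1+\tau^2}2-\operatorname{Re}\Big(e^{\mathrm i\theta}\frac{(1-\mathrm i\tau)^2}2\Big).$$
For $u\in\mathcal U$ and a function $g$ of at most two digits, let $u[g]$ be its integral against the corresponding marginal. Polynomials of degree at most two in $\tau$, or in $Y_f$, are expanded into such functions and integrated term by term. In particular, $\delta_a[g]=g(a)$.

**Proposition 1.** *For all $u\in\mathcal U$, $f$ and $\theta$,*
$$u[(1-Y_f)^2]+\Lambda\,u[h_\theta]\ge0.$$

*Proof.* By homogeneity, assume that $u$ has mass one. Every pair of digits then has a probability distribution, so variances and pairwise covariances are defined. Put $\Gamma_0=\sum_i\operatorname{Var}a_i$.

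Let $(a_i',a_j')$ be an independent copy of $(a_i,a_j)$. Since the digits are integers, $|a_i-a_i'|\le(a_i-a_i')^2$, and therefore
$$|\operatorname{Cov}(a_i,a_j)|\le\tfrac12(b-1)\,\mathbb E|a_i-a_i'|\le(b-1)\operatorname{Var}a_i.$$
Applying this with $i<j$ gives
$$\Gamma:=u[\tau^2]-u[\tau]^2\ge\sum_i(4b)^{-2i}\Big(1-\frac{2(b-1)}{4b-1}\Big)\operatorname{Var}a_i\ge\tfrac12(4b)^{-2n}\Gamma_0.$$
Also, $0\le u[\tau]\le\frac14$ and $\Gamma\le\frac1{16}$. Next,
$$u[h_\theta]=\Big(\sin\frac\theta2-u[\tau]\cos\frac\theta2\Big)^2+\Gamma\cos^2\frac\theta2\ge\frac\Gamma2.$$
The last inequality is immediate if $\cos^2\frac\theta2\ge\frac12$. Otherwise the first term is at least $\frac9{32}$. Hence $\Lambda u[h_\theta]\ge n\Gamma_0$.

Finally, $|f_i(a_i)-f_i(a_i')|\le|a_i-a_i'|$ implies $\operatorname{Var}f_i\le\operatorname{Var}a_i$. Together with $\operatorname{Cov}(f_i,f_j)\ge-\frac12(\operatorname{Var}f_i+\operatorname{Var}f_j)$, this yields
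$$u[(1-Y_f)^2]=(1-u[Y_f])^2+\sum_{i,j}\operatorname{Cov}(f_i,f_j)\ge-n\Gamma_0.\qquad∎$$

**Proposition 2.** *For the plant (6), there are tariffs $c^f$ and PFITs $\mathbf q^a$ such that, for all $f$ and $a\in\mathcal D^n$:*

1. *$\|c^f\|\le15n^2b^2\Lambda$.*
2. *$J^\circ(c^f)\ge0$.*
3. *$0\le\langle c^f,\mathsf m(\mathbf q^a)\rangle-(1-Y_f(a))^2\le3\Lambda/T^2$.*

*Proof.* **Part 1.** Choose a real vector $g_0$ and a complex vector $g_1$ such that, on $\mathcal U$,
$$g_0^\top u=u[(1-Y_f)^2]+\tfrac\Lambda2u[1+\tau^2],\qquad g_1^\top u=-\tfrac\Lambda2u[(1-\mathrm i\tau)^2].$$
To do so, assign each term of the expansions to one pair containing its digits. Summing the maxima of all terms gives $\|g_0\|_\infty\le(n+1)^2+\Lambda\le2\Lambda$ and $\|g_1\|_\infty\le\Lambda$.

Let $\chi=T(e^{-\mathrm i\omega}-\varrho)$, so that $|\chi|\le2\pi+1<8$. Define $c^f$ by
$$\pi_t=g_0+\operatorname{Re}(e^{\mathrm i\omega t}\chi g_1),\qquad\ell_t(z,v)=\pi_t^\top\underline x(z)+10\Lambda\,\mathbf 1^\top z.$$
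On $\mathcal Q$, we have $\|\underline x(z)\|_1\le2\nu$ and $0\le\mathbf 1^\top z\le4$. Thus $\|c^f\|\le(20\nu+40)\Lambda\le15n^2b^2\Lambda$.

**Part 2.** Every $T$-periodic trajectory of (6) satisfies
$$\sum_tu_t=\frac1T\sum_tx_t,\qquad\sum_te^{\mathrm i\omega t}u_t=\frac\chi T\sum_te^{\mathrm i\omega t}x_t,$$
where the sums run over one period. Consequently,
$$\frac1T\sum_t\pi_t^\top x_t=\sum_t\big(u_t[(1-Y_f)^2]+\Lambda u_t[h_{\omega t}]\big).\tag{7}$$
For admissible inputs, this is nonnegative by Proposition 1.

Every PFIT contains an admissible periodic trajectory. To see this, take an infinite admissible trajectory in the tube and average it phase by phase over its first $j$ periods. By convexity and compactness, any limit point as $j\to\infty$ is such a periodic trajectory.

For $x\in X(z)$, we have $\|x-\underline x(z)\|_1\le\mathbf 1^\top z$. Since $\|\pi_t\|_\infty\le10\Lambda$, it follows that $\ell_t(z,v)\ge\pi_t^\top x$. Statement 2 now follows from (7).

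**Part 3.** Given $a$, choose a phase $t_a$ with $|\omega t_a-2\arctan\tau(a)|\le\pi/T$. Apply $\delta_a$ at this phase and zero at all others. The periodic response has entries in $[0,(1-\varrho^T)^{-1}]\subset[0,2]$. Setting $z_t=Fx_t$, with all vertex inputs equal to $u_t$, gives a PFIT $\mathbf q^a$ of singletons that does not depend on $f$.

By (7), its cost is $(1-Y_f(a))^2+\Lambda h_{\omega t_a}(a)$. Moreover,
$$h_{\omega t_a}(a)=(1+\tau(a)^2)\sin^2\Big(\frac{\omega t_a}2-\arctan\tau(a)\Big)\le\frac{17}{16}\cdot\frac{\pi^2}{4T^2}<\frac3{T^2}.\qquad∎$$

### 4.2 Nonnegative rank of the cost matrix

The next result shows that the matrix of costs in Proposition 2 has no short nonnegative factorization, even after a small perturbation.

**Proposition 3.** *Let $M=18n^3\ln b$. If a matrix $\Sigma$, indexed by all $f$ and $a$, satisfies*
$$0\le\Sigma(f,a)-(1-Y_f(a))^2\le\frac1{48n},$$
*then $\mathrm{rk}_+\Sigma\ge\dfrac1{16n^2}\Big(\dfrac bM\Big)^n$.*

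*Proof.* Let $a$ be uniform. Independently, let the $nb$ values of $f$ be independent, each equal to one with probability $1/n$. Put $\Omega(f,a)=1$ if $Y_f(a)=0$, put $\Omega(f,a)=-6n$ if $Y_f(a)=1$, and put $\Omega(f,a)=0$ otherwise. Then
$$\mathbb E[\Omega\Sigma]\ge(1-1/n)^n-\frac{6n}{48n}\ge\frac18.\tag{8}$$
We will show that, for every set $\mathcal F$ of rows and every set $\mathcal A$ of columns,
$$\mathbb E[\Omega\,1_{\mathcal F\times\mathcal A}]\le2(M/b)^n.\tag{9}$$

**Part 1.** Call a nonempty set $\mathcal A'$ of strings *spread* if there is a proper subset $I$ of the positions with the following two properties. All strings of $\mathcal A'$ agree on $I$. At each position outside $I$, every digit occurs in at most $|\mathcal A'|/M$ strings.

Any set of more than $M^n$ strings has a spread subset. Start with $I=\emptyset$. Whenever a digit at a position outside $I$ has frequency above $1/M$, keep only the strings with that digit and add the position to $I$. If all $n$ positions were fixed in this way, more than one string would remain, which is impossible.

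By repeated removal, $\mathcal A$ is therefore a disjoint union of spread sets and a remainder of at most $M^n$ strings.

**Part 2.** Fix a spread set $\mathcal A'$ with $j\ge1$ positions outside $I$. Let $Z(f)$ be the fraction of $a\in\mathcal A'$ with $\sum_{i\notin I}f_i(a_i)=1$. Then
$$\mathbb EZ=\frac jn\Big(1-\frac1n\Big)^{j-1}\ge\frac j{3n}.$$
For $i\notin I$, changing the value of $f_i$ at one digit changes $Z$ by at most the frequency of that digit. The squares of these frequencies sum to at most $j/M$.

McDiarmid's inequality [19] states that a function of independent variables with bounded differences $\lambda_l$ falls $s$ below its mean with probability at most $\exp(-2s^2/\sum_l\lambda_l^2)$. Taking $s=j/(6n)$ gives
$$\Pr\Big[Z<\frac1{6n}\Big]\le\exp\Big(-\frac{jM}{18n^2}\Big)\le b^{-n}.$$

If $Z(f)\ge1/(6n)$, the average of $\Omega(f,\cdot)$ over $\mathcal A'$ is nonpositive. Indeed, if $\sum_{i\in I}f_i(a_i)\ge1$, then $Y_f$ never vanishes on $\mathcal A'$. Otherwise the average is at most $1-6nZ(f)\le0$. For all other $f$, the average is at most one.

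Thus the spread sets contribute at most $b^{-n}$ in total to the left side of (9). The remainder contributes at most $(M/b)^n$. This proves (9).

**Part 3.** All entries of $\Sigma$ are at most $n^2$. Each summand of a nonnegative rank-one decomposition is therefore $n^2$ times a product of two functions with values in $[0,1]$. Integrating over their level sets writes this product as an average of indicators of sets $\mathcal F\times\mathcal A$. By (9), each summand contributes at most $2n^2(M/b)^n$ to the left side of (8). The claim follows. ∎

### 4.3 Lower bound on the problem size

**Theorem 2.** *Let $\varepsilon\ge0$ and $R=\min\{T,\varepsilon^{-1/2}\}$.*

1. *If $R\ge30n^2(4b)^{n+1}$, then every $\varepsilon$-formulation for the plant (6) has size at least*
$$\frac1{16n^2}\Big(\frac b{18n^3\ln b}\Big)^n-1.$$
2. *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Whenever $R\ge C$, one can choose $n$ and $b$ so that the plant (6) has $\mathsf s\le(\ln R)^C$, while each of its $\varepsilon$-formulations has size at least $R^{1-\eta}$.*

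*Proof.* Let $(\mathcal P,G)$ be an $\varepsilon$-formulation of size $r$. Its optimal values are finite, so $G\mathcal P$ is a polytope. The seminorm $\|\cdot\|$ is the support function of a compact, symmetric, convex set $\mathcal B$. Comparing support functions in Definition 1 shows that $\mathsf m(\mathbf q)\in G\mathcal P+\varepsilon\mathcal B$ for every PFIT. Hence, for each $a$, there is $\xi_a\in\mathcal P$ with
$$|\langle c,G\xi_a-\mathsf m(\mathbf q^a)\rangle|\le\varepsilon\|c\|\qquad\text{for all }c.\tag{10}$$

By Proposition 2 and Definition 1, the affine function
$$\phi_f(\xi)=\langle c^f,G\xi\rangle+\varepsilon\|c^f\|$$
is nonnegative on $\mathcal P$. By Farkas' lemma, it equals on $\mathcal P$ a nonnegative combination of the constant one and the $r$ inequality slacks. As in Yannakakis' argument [8], the matrix $\Sigma(f,a)=\phi_f(\xi_a)$ therefore has $\mathrm{rk}_+\Sigma\le r+1$.

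The hypothesis of Statement 1 gives $R^2\ge3600n^3b^2\Lambda$. By (10) and Proposition 2,
$$0\le\Sigma(f,a)-(1-Y_f(a))^2\le\frac{3\Lambda}{T^2}+30n^2b^2\Lambda\varepsilon\le\frac{31n^2b^2\Lambda}{R^2}\le\frac1{110n}.\tag{11}$$
Proposition 3 proves Statement 1.

For Statement 2, fix an integer $\beta>3/\eta$. Set $b=n^\beta$, and take the largest $n$ satisfying the hypothesis of Statement 1. As $R\to\infty$,
$$\ln R=(\beta+o(1))\,n\ln n,\qquad\ln r\ge(\beta-3-o(1))\,n\ln n.$$
Thus $r\ge R^{1-\eta}$ for large $R$. Finally, $\mathsf s=O(n^{4\beta+4})$ and $n\le\ln R$. ∎

Harmonic MPC [5], [6] uses second-order cone constraints. The following corollary shows that allowing such constraints does not change the exponent.

**Corollary 3.** *Statement 2 of Theorem 2 remains true if $\mathcal P$ may also have second-order cone constraints. Here each cone counts towards the size with its dimension, and the minimum in Definition 1 is replaced by an infimum.*

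*Proof.* A second-order cone can be represented by fewer three-dimensional cones than its dimension. Each of these is linearly isomorphic to the cone of positive semidefinite $2\times2$ matrices. We may therefore describe $\mathcal P$ by equations and at most $r$ constraints $C_l(\xi)\succeq0$ of order at most two.

Restrict to the affine hull of $\mathcal P$, and compress each $C_l$ to its range at a relative interior point. The description is then strictly feasible. The set $G\mathcal P$ need not be closed, so (10) now holds up to an arbitrarily small additional error for the finitely many tariffs $c^f$. After adding that error to $\phi_f$, (11) holds with upper bound $1/(100n)$. Conic duality gives
$$\Sigma(f,a)=\lambda_f+\sum_l\operatorname{tr}\big(D_l^fC_l(\xi_a)\big),\qquad\lambda_f\ge0,\quad D_l^f\succeq0.$$
Summands of order one have nonnegative rank at most one.

We rescale each summand of order two, in the spirit of [20]. Choose a matrix of maximal determinant in $\operatorname{convh}\{C_l(\xi_a)\}_a$. If it is singular, all these matrices are multiples of one matrix, and the summand has nonnegative rank at most one. Otherwise, transform it into the identity by a congruence, and apply the inverse adjoint transformation to $D_l^f$. Maximality of the determinant gives $\operatorname{tr}C_l(\xi_a)\le2$. The bound $\Sigma\le n^2$ gives $\operatorname{tr}D_l^f\le n^2$.

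By [7], for $\delta\in(0,\frac12]$ there is a projection of a polyhedral cone with $O(\log(1/\delta))$ inequalities that contains $\{\|y\|_2\le y_0\}\subset\mathbb R^3$ and is contained in $\{\|y\|_2\le(1+\delta)y_0\}$. In matrix coordinates, $\operatorname{tr}(DC)+\frac\delta2\operatorname{tr}D\operatorname{tr}C$ is nonnegative for every $C$ in this projection and every $D\succeq0$. By Farkas' lemma, each summand can thus be increased entrywise by at most $\delta n^2$ to a matrix of nonnegative rank $O(\log(1/\delta))$.

Take $\delta=1/(100n^3r)$. The total error is at most $1/(50n)$, so Proposition 3 yields $r\log(nr)\ge C'n^{-2}(b/M)^n$ for an absolute constant $C'>0$. The logarithmic factor does not affect the asymptotics in the proof of Theorem 2. ∎

**Remark 2.** The lower bound is asymptotic, and its constants are too large to be informative at practical periods. The plant depends on $T$ and $\varepsilon$, so particular plants may admit much smaller formulations. The result does not cover general semidefinite programs, or schemes whose constraints depend on the tariff or on earlier iterates.

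## 5 Conclusions

For sinusoidal tariffs, the periodic problem of [1] can always be reduced to $2\pi\min\{T,\varepsilon^{-1/2}\}$ blocks, with exact robust feasibility and relative error at most $\varepsilon$. In the worst case, no linear or second-order cone formulation with tariff-independent constraints and an objective linear in the tariff improves either exponent. This remains so when any polynomial dependence on the plant size is allowed, and it already holds for stable plants without uncertainty. Whether a single fixed polyhedral plant can force polynomial growth in $1/\varepsilon$, and whether semidefinite formulations can achieve a smaller exponent, are left open.
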